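# Exponential Complexity of Quantum Sample Tomography with Linear Consistency Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In quantum sample tomography, a model is fitted to the outcome distributions of an $n$-qubit state in random bases and is then asked about new bases. The polynomial bound of Tang and Lai assumes that the model is a quantum state. Their network, which uses product bases, is only penalized for violating linear identities. We determine the cost of this relaxation. The models obeying all linear identities of quantum states are the unit-trace block-positive operators. For fixed small $\varepsilon$ and large $n$, we prove that $\Theta(3^n/(\varepsilon^2 n\ln n))$ product bases are necessary and sufficient for every such model that fits the data exactly to predict each correlator with mean error $\varepsilon$. For density matrices, $O(n)$ bases suffice. The lower bound holds for Haar-random product bases and the maximally mixed state, and it also gives a constant loss of classical fidelity. For equatorial bases, $3^n$ becomes $2^n$, and the lower bound holds for $|0\rangle^{\otimes n}$. In the Euclidean loss, by contrast, $O(n)$ product bases suffice for these models at fixed accuracy, without any sparsity assumption.

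**Keywords:** quantum sample tomography; block-positive operator; Rademacher complexity; tensor interpolation; random access code

## 1. Introduction

Reconstructing a general state of many qubits is exponentially expensive, but predicting its measurement statistics can be much cheaper. Aaronson [1] proved that a state fitting $O(n)$ random two-outcome measurements of an $n$-qubit system predicts most further measurements from the same distribution. Quantum sample tomography [2] pursues the same goal for entire outcome distributions, using a neural network that takes the measurement basis as input.

Tang and Lai [3] gave a polynomial bound on the number of training bases for this task. Their theorem concerns sparse states and the squared Euclidean loss, and it requires the model to come from a density matrix. Their experiments use Haar-random product bases and report classical fidelity. To meet the density matrix requirement, they penalize violations of certain linear identities satisfied by quantum measurement statistics. This raises the question of how much of the guarantee such a penalty can deliver.

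Linear identities cannot distinguish density matrices from unit-trace operators that are merely nonnegative on product vectors. These block-positive, or locally quantum, operators are familiar from the study of nonlocality [4,5]. The closest learning result that we know is due to Ver Steeg and Wehner [6]. They derived strong learning lower bounds from random access codes in theories that require valid probabilities only for Pauli measurements. Their states need not be valid in other product bases. Fat-shattering in general probabilistic theories has also been related to Bell inequalities [7]. For block-positive operators, the net estimate used by Aubrun and Szarek [8] allows the $3^n$ full-weight Pauli coefficients to have random signs, but only at the vanishing magnitude $1/\sqrt{n\ln n}$; see [9] for recent work on this scale. These results do not give the number of bases needed at constant error.

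In this paper, we show that this number is of order $3^n/(n\ln n)$ for the prediction of correlators at small fixed error. Complete tomography takes $3^n$ bases, so all linear constraints together save only a factor of order $n\ln n$. The lower bound uses the training distribution of [3] and the maximally mixed state. It produces a model that reproduces every training distribution exactly and has zero penalty. A variant with equatorial bases applies to a density matrix with one nonzero entry. We also prove that the polynomial Euclidean guarantee does extend to block-positive models on product bases. Thus the guarantee survives the relaxation, but it cannot then be strengthened to correlators or to fidelity.

Section 2 formulates the problem and states the results. Section 3 proves an interpolation theorem, from which Section 4 derives the lower bounds. Section 5 gives the matching upper bound, Section 6 treats the Euclidean loss, and Section 7 concludes.

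## 2. Preliminary

Let $\sigma_0=I$ and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. A product basis is a tuple $x=(x^1,\dots,x^n)$ of unit Bloch vectors, and its outcomes are strings $a\in\{\pm1\}^n$. For $d\in\{2,3\}$, let $\mathcal X_d=(\mathbb S^{d-1})^n$, where $\mathbb S^1$ is the equator of $\mathbb S^2$. Let $\mathcal U_d$ be the uniform distribution on $\mathcal X_d$. The distribution used in [3] is $\mathcal U_3$.

For a Hermitian operator $W$ and $x,y\in\mathcal X_3$, put
$$
f_W(y)=\operatorname{tr}\Big(W\bigotimes_{k=1}^n\frac{I+y^k\cdot\sigma}{2}\Big),\qquad p_W(a|x)=f_W(a_1x^1,\dots,a_nx^n).
$$
We call $W$ *block-positive* if $f_W\ge0$, and write $\mathcal W_n$ for the block-positive operators of unit trace.

A *model* is any family of probability distributions $p(\cdot|x)$, $x\in\mathcal X_3$. Adding the symmetric and antisymmetric relations in [3, Section 5] expresses the output as a linear combination of $1$, $\cos\theta$, $\sin\theta\cos\psi$ and $\sin\theta\sin\psi$, where $\theta,\psi$ are the angles of one local basis. Imposed on each qubit, those constraints say that $p(a|x)$ is affine in each $x^k$. The following observation is a version of the standard operator representation in [4,5].

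**Proposition 1.** *For a model $p$, the following are equivalent:*

1. *$p(a|x)$ is affine in each $x^k$ and is unchanged by each relabeling $(a_k,x^k)\mapsto(-a_k,-x^k)$.*
2. *$p=p_W$ for some $W\in\mathcal W_n$.*
3. *$p$ satisfies every affine identity among finitely many of its values that holds for all density matrices.*

*Proof.* Under (1), $p(a|x)=f(a_1x^1,\dots,a_nx^n)$ for a separately affine $f$. The Pauli expansion gives $f=f_W$ with $W$ Hermitian, and nonnegativity and normalization give (2). Every unit-trace Hermitian operator is an affine combination of density matrices, so (2) implies (3). The conditions in (1) are linear identities valid for all states, so (3) implies (1). □

In particular, every $W\in\mathcal W_n$ has zero penalty, and this remains true if further valid linear identities are added to the penalty.

For $S\subseteq\{1,\dots,n\}$, the *correlator* $W_S(x)=\sum_a p_W(a|x)\prod_{k\in S}a_k$ is multilinear in $(x^k)_{k\in S}$. It lies in $[-1,1]$ when $W\in\mathcal W_n$. Given a target $\rho$ and a distribution $\mathcal D$ of bases, define
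$$
\operatorname{err}(W)=\max_S\mathbb E_{x\sim\mathcal D}|W_S(x)-\rho_S(x)|,\qquad
\operatorname{Fid}(W)=\mathbb E_{x\sim\mathcal D}\sum_a\sqrt{p_W(a|x)p_\rho(a|x)}.
$$
The second quantity is the figure of merit in the experiments of [3].

**Problem 1.** *Draw $x_1,\dots,x_m$ independently from a distribution $\mathcal D$ on $\mathcal X_d$. Call $W\in\mathcal W_n$ an exact fit if $p_W(\cdot|x_i)=p_\rho(\cdot|x_i)$ for all $i$. What is the least $m$ such that, for every state $\rho$ and every $\mathcal D$, with probability at least $2/3$ all exact fits satisfy $\operatorname{err}(W)\le\varepsilon$?*

If $W$ is required to be a density matrix, then $m=O(n)$ suffices for fixed $\varepsilon$. This follows by applying [1, Theorem 1.1] to each $S$ with failure probability $2^{-n}/3$.

Throughout, we write
$$
D=d^n,\qquad L=n\ln n,\qquad \varepsilon_m=\min\Big\{1,\sqrt{\frac{D}{mL}}\Big\}.
$$
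We let $n_0$ be a sufficiently large absolute constant. Set $\rho^{(3)}=I/2^n$ and $\rho^{(2)}=(|0\rangle\langle0|)^{\otimes n}$. The outcomes of $\rho^{(d)}$ are uniform in every basis of $\mathcal X_d$.

**Theorem 1.** *Let $d\in\{2,3\}$, $n\ge n_0$ and $1\le m\le D/(512n)$.*

1. *If $\mathcal D=\mathcal U_d$ and $\rho=\rho^{(d)}$, then with probability at least $1-e^{-n}$ some exact fit satisfies*
$$
\operatorname{err}(W)\ge\frac{\varepsilon_m}{2000},\qquad \operatorname{Fid}(W)\le1-\frac18\Big(\frac{\varepsilon_m}{2000}\Big)^2.
$$
2. *For every $\mathcal D$ on $\mathcal X_d$ and every $\rho\in\mathcal W_n$, with probability at least $1-e^{-n}$ all exact fits satisfy $\operatorname{err}(W)\le19\varepsilon_m$.*

*Consequently, for fixed $0<\varepsilon<1/2000$ and all sufficiently large $n$, the answer to Problem 1 is $\Theta\big(d^n/(\varepsilon^2n\ln n)\big)$, with absolute implied constants.*

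For smaller training sets, the fidelity can be close to zero.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for $d\in\{2,3\}$ and $n\ge n_0$.*

1. *If $\mathcal D=\mathcal U_d$, $\rho=\rho^{(d)}$ and $2\le m\le2^{n/2}$, then with probability at least $1-e^{-n/8}$ some exact fit, specified by $O(nm^4)$ real parameters, has $\operatorname{Fid}(W)\le e^{-cn/\ln m}$.*
2. *For every $\mathcal D$ on $\mathcal X_d$, $\rho\in\mathcal W_n$, $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$ all exact fits have $\operatorname{Fid}(W)\ge1-D/(\delta m)$.*

Thus a fixed fidelity sufficiently close to one requires between $\Omega(d^n/(n\ln n))$ and $O(d^n)$ bases. The Euclidean loss $\ell_W(x)=\sum_a(p_W(a|x)-p_\rho(a|x))^2$ behaves differently.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $\rho\in\mathcal W_n$ and $0<\gamma,\delta<1$, and let $\mathcal D$ be a distribution on $\mathcal X_3$. If $m\ge C\gamma^{-30}(n+\ln(1/\delta))$, then with probability at least $1-\delta$ every $W\in\mathcal W_n$ satisfies*
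$$
\mathbb E_{\mathcal D}\,\ell_W(x)\le\frac1m\sum_{i=1}^m\ell_W(x_i)+\gamma .
$$

The lower bounds describe what the training objective can certify. An exact fit has the same penalty as the true state, and the same likelihood on all data taken in the training bases. We make no claim about which minimizer a particular network or optimizer selects. The constants, and especially $n_0$, are not optimized; Remark 2 gives a weaker bound for every even $n$.

Both halves of Theorem 1 concern tensors that are bounded on product vectors. For the lower bound, we start from a tensor with constant mean absolute value and cancel it exactly at the training bases, without making it too large anywhere else. For the upper bound, we represent a Gaussian tensor by a combination of product vectors that emphasizes its unusually large values.

## 3. Exact Interpolation

We identify $x\in\mathcal X_d$ with the unit vector $x^1\otimes\cdots\otimes x^n\in\mathbb R^D$. For $T\in\mathbb R^D$, write $T(x)=\langle T,x\rangle$, let $|T|$ be the Euclidean norm, and put $\|T\|_\infty=\max_{x\in\mathcal X_d}|T(x)|$. Then $\|T\|_\infty\le|T|$. For $x\sim\mathcal U_d$ we have $\mathbb E\,xx^{\mathsf T}=I/D$, and hence
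$$
\mathbb E\,T(x)^2=|T|^2/D. \tag{1}
$$

Let $\mu_q$ be the $q$-th absolute moment of one coordinate of a uniform point of $\mathbb S^{d-1}$. It decreases with $q$. For $d=3$, $\mu_q=1/(q+1)$. For $d=2$, $\mu_3=4/(3\pi)$ and $\mu_q\mu_{q-1}=2/(\pi q)$. In both cases, for integers $q\ge2$,
$$
\mu_3\le0.85/d,\qquad \mu_q\le q^{-1/2}. \tag{2}
$$

**Lemma 1.** *Let $|T|\le1$ and $x\sim\mathcal U_d$. Then $\mathbb E|T(x)|^q\le\mu_q^n$ for $q\ge2$. If $n\ge n_0$ and $0\le s\le L/8$, then*
$$
\mathbb E\big[e^{s|T(x)|}-1-s|T(x)|\big]\le\frac{s^2/2+1}{D},\qquad
\mathbb E\,e^{sT(x)^2}\le1+\frac{s+1}{D}. \tag{3}
$$

*Proof.* Write $T(x)=\sum_jx^1_jT_j(x^2,\dots,x^n)$. Averaging $|T(x)|^q$ over $x^1$ gives $\mu_q(\sum_jT_j^2)^{q/2}$. Minkowski's inequality in $L_{q/2}$ and induction on $n$ yield $\mathbb E|T(x)|^q\le\mu_q^n|T|^q$.

By (2), splitting the following sum at $q=\sqrt n$ gives
$$
\sum_{q\ge2}\frac{(L/8)^q}{q!}\,\mu_{\max(q,3)}^n\le\frac{eL^{\sqrt n}\,0.85^n}{D}+e^{L/8}n^{-n/4}\le\frac1D .
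$$
Expanding the exponentials and using (1) for the second moment proves (3). □

The next theorem fits arbitrary bounded labels at random points. As in the golfing scheme of Gross [10], the solution is built by successive random corrections. Here each correction preserves all earlier constraints, and we subtract its conditional mean to obtain a martingale.

**Theorem 4.** *Let $n\ge n_0$ and $1\le m\le D/(512n)$. Let $(x_i,h_i)_{i=1}^m$ be independent copies of a pair $(x,h)$ with $x\sim\mathcal U_d$ and $|h|\le1$, where $h$ may depend on $x$. With probability at least $1-e^{-n}$, there is $T\in\mathbb R^D$ such that*
$$
T(x_i)=h_i\quad(1\le i\le m),\qquad |T|\le5\sqrt m,\qquad \|T\|_\infty\le321/\varepsilon_m .
$$

*Proof.* **Construction.** Let $Q_i$ be the orthogonal projection onto $\operatorname{span}(x_1,\dots,x_{i-1})^\perp$. The vectors $Q_ix_i$ are mutually orthogonal. Start with $T_0=0$. Given $T_{i-1}$, call $x$ *good at step $i$* if
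$$
|Q_ix|^2\ge\tfrac12\quad\text{and}\quad|T_{i-1}(x)|\le1.
$$
Put $\zeta_i(x,h)=(h-T_{i-1}(x))/|Q_ix|^2$ for good $x$, and $\zeta_i(x,h)=0$ otherwise. Thus $|\zeta_i|\le4$. Averaging over a fresh pair with the past fixed, define
$$
b_i=\mathbb E_{(x,h)}[\zeta_i(x,h)Q_ix],\qquad \xi_i=\zeta_i(x_i,h_i)Q_ix_i-b_i .
$$
Let $r_i$ be the orthogonal projection of $b_i$ onto the span of $Q_ix_i$, and set $T_i=T_{i-1}+\xi_i+r_i$.

The increment lies in the range of $Q_i$, so it vanishes at $x_1,\dots,x_{i-1}$. Moreover, $\langle r_i-b_i,x_i\rangle=\langle r_i-b_i,Q_ix_i\rangle=0$. Hence $T_i(x_i)=h_i$ if $x_i$ is good at step $i$. If this happens at every step, then $T=T_m$ interpolates all labels.

For a unit vector $w$, (1) gives $|\langle b_i,w\rangle|\le4\,\mathbb E|\langle x,Q_iw\rangle|\le4/\sqrt D$. Thus $|r_i|\le|b_i|\le4/\sqrt D$. Put $M_i=\sum_{j\le i}\xi_j$. Since the $r_j$ are orthogonal,
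$$
|T_i-M_i|\le4\sqrt{m/D}\le\tfrac12 . \tag{4}
$$
Orthogonality of the $Q_ix_i$ also gives
$$
|T_m|\le4\sqrt m+4m/\sqrt D+4\sqrt{m/D}\le5\sqrt m .
$$

**Estimates at a fixed point.** Fix $y\in\mathcal X_d$ and condition on the first $i-1$ pairs. Then $\xi_i(y)=Z-\mathbb EZ$ for a variable $Z$ with $|Z|\le4|\langle x_i,Q_iy\rangle|$. For $|\lambda|\le L/32$, (3) gives
$$
\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le\exp\big(\mathbb E[e^{\lambda Z}-1-\lambda Z]\big)\le\exp\big((8\lambda^2+1)/D\big).
$$
Iterating and applying Markov's inequality, we obtain
$$
\Pr(|M_i(y)|>t)\le2\exp(1-\lambda t+8\lambda^2m/D),\qquad 0\le\lambda\le L/32. \tag{5}
$$
Similarly, let $A_i(y)=\sum_{j\le i}\langle x_j,Q_jy\rangle^2$. The second inequality of (3), with $s=L/8$, gives
$$
\Pr(A_i(y)>\tfrac14)\le\exp\big(-L/32+(L/8+1)m/D\big)\le e^{-L/64}. \tag{6}
$$

**All steps are good.** Since $x_i$ is independent of the earlier pairs, (5) and (6) apply to $M_{i-1}(x_i)$ and $A_{i-1}(x_i)$. Take $t=1/2$ and $\lambda=8n$ in (5). Outside an event of probability $m(2e^{1-3n}+e^{-L/64})=o(e^{-n})$,
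$$
|M_{i-1}(x_i)|\le\tfrac12,\qquad A_{i-1}(x_i)\le\tfrac14\qquad(1\le i\le m).
$$
Then $|T_{i-1}(x_i)|\le1$ by (4). If all earlier steps are good, we also have
$$
1-|Q_ix_i|^2=\sum_{j<i}\frac{\langle x_i,Q_jx_j\rangle^2}{|Q_jx_j|^2}\le2A_{i-1}(x_i)\le\tfrac12 .
$$
By induction, all steps are good.

**The uniform bound.** The sphere has a $1/(2n)$-net of at most $(1+4n)^3$ points. Its $n$-th power $\mathcal N$ has at most $e^{4L}$ points. Replacing one factor at a time by a net point shows that $\|M_m\|_\infty\le2\max_{y\in\mathcal N}|M_m(y)|$.

Apply (5) with $\lambda=\varepsilon_mL/32$ and $t=160/\varepsilon_m$. Here $\lambda t=5L$ and $8\lambda^2m/D\le L/128$. A union bound over $\mathcal N$ gives $\|M_m\|_\infty\le320/\varepsilon_m$ with probability $1-o(e^{-n})$. Now (4) completes the proof. □

## 4. Exponential Complexity

For $T\in\mathbb R^D$, define
$$
\widehat T=\sum_{j\in\{1,\dots,d\}^n}T_j\,\sigma_{j_1}\otimes\cdots\otimes\sigma_{j_n},\qquad W^T=2^{-n}(I+\widehat T).
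$$
If $\|T\|_\infty\le1$, then $W^T\in\mathcal W_n$. For $d=2$, this uses that the equatorial projection of a Bloch vector has length at most one. On $\mathcal X_d$,
$$
p_{W^T}(a|x)=2^{-n}\big(1+a_1\cdots a_n\,T(x)\big). \tag{7}
$$

We need a bounded tensor whose mean absolute value does not tend to zero. Multiplication in a normed division algebra is a standard source of such tensors [11].

**Lemma 2.** *For $n\ge3$ there is $T_*\in\mathbb R^D$ with $\|T_*\|_\infty\le1$ and $\mathbb E_{\mathcal U_d}|T_*(x)|\ge1/5$.*

*Proof.* Regard each $x^k$ as a unit complex number if $d=2$, and as a unit imaginary quaternion if $d=3$. Let $T_*(x)=\operatorname{Re}(x^1\cdots x^n)$. This form is multilinear and bounded by one, so $\mathbb E|T_*|\ge\mathbb E\,T_*^2$.

For $d=2$, $\mathbb E\,T_*^2=1/2$. For $d=3$, $|T_*|^2$ counts the words of length $n$ in $\mathbf i,\mathbf j,\mathbf k$ with real product. Modulo signs, these letters are the nonidentity elements of the Klein four-group. Summing over its characters gives the count $(3^n+3(-1)^n)/4\ge3^n/5$, and (1) applies. □

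*Proof of Theorem 1(1).* Apply Theorem 4 with $h=T_*(x)$, and call the interpolant $T'$. Put
$$
T=\frac{\varepsilon_m}{322}\,(T_*-T').
$$
Then $\|T\|_\infty\le1$ and $T(x_i)=0$ for all $i$, so $W^T$ is an exact fit by (7). Taking $S=\{1,\dots,n\}$ and using (1),
$$
\operatorname{err}(W^T)\ge\mathbb E|T(x)|\ge\frac{\varepsilon_m}{322}\Big(\frac15-5\sqrt{\frac mD}\Big)\ge\frac{\varepsilon_m}{2000}.
$$
The fidelity in the basis $x$ is $\frac12\big(\sqrt{1+T(x)}+\sqrt{1-T(x)}\big)\le1-T(x)^2/8$. The second claim follows from $\mathbb E\,T^2\ge(\mathbb E|T|)^2$. □

**Remark 1.** For $d=3$, the construction applies to any state $\rho\succeq\kappa I/2^n$, such as an arbitrary state after global depolarizing noise of strength $\kappa$. The operator $\rho+\kappa2^{-n}\widehat T$ is an exact fit with error at least $\kappa\varepsilon_m/2000$. It agrees with $\rho$ on every proper subset of the qubits, so no test on such subsets can exclude it.

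**Remark 2.** For even $n$, consider
$$
T(x)=\sum_{j\in\{1,\dots,d\}^{n/2}}h_j\prod_{k=1}^{n/2}x^{2k-1}_{j_k}x^{2k}_{j_k},\qquad |h_j|\le1.
$$
Cauchy–Schwarz on each pair of qubits gives $\|T\|_\infty\le1$. Let $\mathcal D$ be uniform on the $d^{n/2}$ corresponding Pauli bases. Setting $h_j=0$ on sampled bases and $h_j=1$ on the others gives an exact fit to $\rho^{(d)}$ with error at least $1-m/d^{n/2}$.

*Proof of Theorem 2.* (1) Let $b=\max\{n_0,\lceil2\log_2m\rceil\}\le n$, and form $k=\lfloor n/b\rfloor\ge n/(2b)$ disjoint blocks of $b$ qubits. Since $m\le2^{b/2}\le d^b/(512\,b\ln b)$, Theorem 1(1) applies to each block with $\varepsilon_m=1$. It fails on the blocks independently, each time with probability at most $e^{-b}$. The probability that at least half fail is at most $2^ke^{-bk/2}\le e^{-n/8}$.

Take the tensor product of the resulting operators on successful blocks and the maximally mixed state on all other qubits. This operator belongs to $\mathcal W_n$ and is an exact fit. Under $\mathcal U_d$, its mean fidelity factorizes over the blocks and is at most $(1-c')^{k/2}$, where $c'=1/(8\cdot2000^2)$. Since $b=O(\ln m)$, this is the stated bound. The number of parameters is at most $k3^b=O(nm^4)$.

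(2) Suppose that the tensor $x$ lies in the span of $x_1,\dots,x_m$. Contracting each factor $k\notin S$ with $x^k$ shows that $\bigotimes_{k\in S}x^k$ lies in the span of the $\bigotimes_{k\in S}x_i^k$. Every exact fit therefore has $W_S(x)=\rho_S(x)$ for all $S$, and hence $p_W(\cdot|x)=p_\rho(\cdot|x)$.

Let $\pi_i$ be the $\mathcal D$-probability of lying outside the span of the first $i$ samples. This sequence is nonincreasing, and
$$
\sum_{i=0}^{m-1}\mathbb E\pi_i=\mathbb E\dim\operatorname{span}(x_1,\dots,x_m)\le D.
$$
Thus $\mathbb E\pi_m\le D/m$. Since $\operatorname{Fid}(W)\ge1-\pi_m$, Markov's inequality finishes the proof. □

Interpolation also yields a random access code. At fixed bias, a quantum state on $n$ qubits can store only $O(n)$ bits in such a code [12].

**Corollary 1.** *Let $n\ge n_0$, $1\le N\le D/(1024n)$ and $\beta=\varepsilon_N/500$. There are $x_1,\dots,x_N\in\mathcal X_d$ such that, for every $h\in\{\pm1\}^N$, some $W\in\mathcal W_n$ satisfies*
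$$
p_W(a|x_i)=2^{-n}(1+\beta h_i\,a_1\cdots a_n)\qquad(1\le i\le N).
$$

*Proof.* Apply Theorem 4 to $2N$ points with independent uniform signs as labels. For some choice of the points, more than half of all sign patterns have an interpolant with $\|T\|_\infty\le321/\varepsilon_{2N}\le1/\beta$. Since $\sum_{j<N}\binom{2N}{j}<2^{2N-1}$, the Sauer–Shelah lemma [13] gives $N$ of the points on which every pattern occurs. Use the operators $W^{\beta T}$. □

If the target itself may be any element of $\mathcal W_n$, this gives a lower bound for every learning algorithm. Take $\mathcal D$ uniform on these bases and choose $h$ uniformly. The training distributions reveal nothing about unsampled signs, so with at most $N/2$ samples the expected error on the full correlator is at least $\beta/2$.

## 5. Rademacher Complexity

For a function class $\mathcal F$ and points $x_1,\dots,x_m$, let
$$
\mathcal R(\mathcal F)=\frac1m\mathbb E\sup_{f\in\mathcal F}\sum_i\eta_if(x_i),
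$$
where the $\eta_i$ are independent uniform signs. We use three standard facts [13]:

- Composing each coordinate with a 1-Lipschitz function does not increase $\mathcal R$.
- A class of $J$ functions bounded by 2 has $\mathcal R\le2\sqrt{2\ln J/m}$.
- If the functions take values in $[0,2]$ and the points are i.i.d., then with probability at least $1-\delta$,
$$
\mathbb Ef\le\frac1m\sum_if(x_i)+2\,\mathbb E\mathcal R(\mathcal F)+\sqrt{\frac{2\ln(1/\delta)}m}\qquad\text{for all }f\in\mathcal F. \tag{8}
$$

By (1), $\|T\|_\infty\le1$ implies $|T|\le\sqrt D$, which gives the usual bound $\mathcal R\le\sqrt{D/m}$ for these tensors. The next theorem gains a factor of order $\sqrt L$.

**Theorem 5.** *Let $n\ge n_0$ and $m\ge D/n^2$. For arbitrary $x_1,\dots,x_m\in\mathcal X_d$,*
$$
\mathcal R(\{T:\|T\|_\infty\le1\})\le9\sqrt{\frac{D}{mL}}+\frac2n .
$$

*Proof.* By Jensen's inequality, replacing the signs by a standard Gaussian vector $g\in\mathbb R^m$ costs at most a factor $\sqrt{\pi/2}$.

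**Removing large eigenvalues.** Let $X$ be the matrix with columns $x_i$, and let $\Pi$ be the spectral projection of $X^{\mathsf T}X$ onto eigenvalues above $n^2$. Its rank is at most $m/n^2$. Put $v=X(I-\Pi)g$. Since $|X^{\mathsf T}T|\le\sqrt m$,
$$
\mathbb E\sup_T\sum_ig_iT(x_i)\le\frac mn+\mathbb E\sup_T\langle T,v\rangle . \tag{9}
$$
The covariance $\Sigma$ of $v$ satisfies $\|\Sigma\|\le n^2$ and $\operatorname{tr}\Sigma\le m$.

**Representing $v$.** Let $y,y'\sim\mathcal U_d$ be independent, and define
$$
K(y,y')=\langle y,\Sigma y'\rangle,\qquad s(y)=\sqrt{K(y,y)+n^{-2}},\qquad t=\sqrt{L/8}.
$$
Then $1/n\le s(y)\le2n$ and $\mathbb E_ys(y)\le\sqrt{2m/D}$. Set
$$
\Psi(y)=s(y)\sinh\Big(\frac{t\,v(y)}{s(y)}\Big)\exp\Big(-\frac{t^2K(y,y)}{2s(y)^2}\Big),\qquad R(y)=\Psi(y)-t\,v(y).
$$
From $|\sinh|\le\cosh$ we get $\mathbb E_g|\Psi(y)|\le s(y)$. Since $\langle T,v\rangle=D\,\mathbb E_yT(y)v(y)$ and $|T|\le\sqrt D$,
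$$
\sup_T\langle T,v\rangle\le\frac Dt\Big(\mathbb E_y|\Psi(y)|+\sqrt D\,\big|\mathbb E_y[R(y)\,y]\big|\Big). \tag{10}
$$

**The remainder.** Write $z=t^2K(y,y')/(s(y)s(y'))$. The Gaussian moment generating function gives
$$
\mathbb E_g\Psi(y)\Psi(y')=s(y)s(y')\sinh z,\qquad \mathbb E_g\Psi(y)v(y')=tK(y,y').
$$
Consequently,
$$
\mathbb E_g\big|\mathbb E_y[R(y)\,y]\big|^2=\mathbb E_{y,y'}\big[s(y)s(y')(\sinh z-z)\langle y,y'\rangle\big]. \tag{11}
$$
Fix $y'$ and put $w=\Sigma y'/n^2$, so that $|w|\le1$. Cauchy–Schwarz gives $|z|\le t^2$. The bounds $s\ge1/n$ and $t\le n$ give $|z|\le n^6|w(y)|$.

Where $|z|\le1$, we have $|\sinh z-z|\le|z|^3$. Hölder's inequality and Lemma 1 give
$$
\mathbb E_y\big[|z|^3|\langle y,y'\rangle|\big]\le n^{18}\mu_4^n\le n^{18}\,0.85^n/D.
$$
Where $|z|>1$, we use $|\sinh z-z|\le e^{L/8}$. With $q=\lceil\sqrt n\rceil$, Lemma 1 and (2) show that this event has probability at most $n^{6q}\mu_q^n\le n^{6q}e^{-L/4}$. Hence (11) is at most
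$$
4n^2\big(n^{18}\,0.85^n/D+n^{6q}e^{-L/8}\big)\le\frac1{n^2D}.
$$

Since $1/n\le\sqrt{m/D}$, the expectation of (10) is at most $(D/t)(\sqrt2+1)\sqrt{m/D}\le7\sqrt{mD/L}$. Substitute this into (9) and multiply by $\sqrt{\pi/2}/m$. □

*Proof of Theorem 1(2).* If $\varepsilon_m=1$, the claim follows from $\operatorname{err}\le2$. Otherwise $m>D/L\ge D/n^2$.

Fix $S$. Replace the factors of each $x_i$ outside $S$ by the first coordinate vector, and multiply the form $W_S$ by $\prod_{k\notin S}x^k_1$. This preserves its values on the sample and produces an order-$n$ tensor bounded by one. Theorem 5 and contraction therefore bound the Rademacher complexity of $\{|W_S-\rho_S|:W\in\mathcal W_n\}$ by $9\varepsilon_m+2/n$.

Apply (8) with $\delta=e^{-2n}$ and take a union bound over $S$. With probability at least $1-e^{-n}$, every exact fit satisfies
$$
\operatorname{err}(W)\le18\varepsilon_m+4/n+2\sqrt{n/m}\le19\varepsilon_m .
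$$
The last step uses $\varepsilon_m\ge1/\sqrt{\ln n}$ and $m>D/L$. □

Theorem 5 also shows that Corollary 1 has the optimal order at fixed small bias $\beta$. A code of that form forces $\mathcal R\ge\beta$ on its $N$ bases, so $N=O(D/(\beta^2L))$ for large $n$.

## 6. Euclidean Loss

The Euclidean loss is sensitive mainly to outcomes of large probability. We show that these outcomes form few clusters, and that on each cluster $f_W$ is a linear function of bounded features. For $y,z\in\mathcal X_3$, write $\Delta(y,z)=\sum_k|y^k-z^k|^2$.

**Lemma 3.** *Let $W\in\mathcal W_n$ and $0<\tau<1$. Suppose that $f_W(y_i)\ge\tau$ for $1\le i\le r$, and that $\Delta(y_i,y_j)>48\ln(2/\tau)$ for $i\ne j$. Then $r\le2/\tau$.*

*Proof.* For one qubit, $|y\rangle=2\,\mathbb E_z|z\rangle\langle z|y\rangle$ with $z$ uniform on the Bloch sphere. Applying $A^{1/2}$, for $A\succeq0$, and the triangle inequality gives
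$$
\sqrt{f_A(y)}\le\mathbb E_z\sqrt{2f_A(z)(1+y\cdot z)}.
$$
Contracting $W$ with pure states on all but one qubit leaves a positive semidefinite matrix. We may thus apply this inequality to each qubit in turn:
$$
\sqrt{f_W(y)}\le\mathbb E_{z\sim\mathcal U_3}\Big[\sqrt{2^nf_W(z)}\,\psi_y(z)\Big],\qquad \psi_y(z)=\prod_k\sqrt{1+y^k\cdot z^k}.
$$
Both factors inside the expectation have unit $L_2$ norm.

For $u,u'\in[0,2]$ we have $(\sqrt u-\sqrt{u'})^2\ge(u-u')^2/8$. Hence the $k$-th factor of $\langle\psi_y,\psi_{y'}\rangle$ is at most $1-|y^k-y'^k|^2/48$, and $\langle\psi_y,\psi_{y'}\rangle\le e^{-\Delta(y,y')/48}$. Summing over the $y_i$ and using Cauchy–Schwarz gives
$$
r^2\tau\le\Big\|\sum_i\psi_{y_i}\Big\|_{L_2}^2\le r+r^2\tau/2.
$$
This proves the claim. □

The next proof uses the type of induction developed for separable balls by Gurvits and Barnum [14] and Hildebrand [15], with weights adapted to one basis.

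**Lemma 4.** *For each $z\in\mathcal X_3$ there is a map $\Phi_z:\mathcal X_3\to\mathbb R^{4^n}$ with $|\Phi_z(y)|^2\le e^{\Delta(y,z)/2}$ such that every $W\in\mathcal W_n$ has a representation $f_W(y)=\langle\omega,\Phi_z(y)\rangle$ with $|\omega|\le1$.*

*Proof.* After local rotations, assume that each $z^k=(0,0,1)$. With $(\nu_0,\nu_1,\nu_2,\nu_3)=(1,\frac12,\frac12,1)$, define the Hilbert norm
$$
\|W\|_*^2=2^{-n}\sum_{j\in\{0,1,2,3\}^n}\nu_{j_1}\cdots\nu_{j_n}\big(\operatorname{tr}(W\sigma_{j_1}\otimes\cdots\otimes\sigma_{j_n})\big)^2 .
$$
We claim that $\|W\|_*\le\operatorname{tr}W$ for block-positive $W$. The case $n=0$ is trivial.

For the induction step, let $W_j=\operatorname{tr}_1(W(\sigma_j\otimes I))$ and $t_j=\operatorname{tr}W_j$, and put $t=(t_1,t_2,t_3)$. For a unit vector $e\in\mathbb R^3$, write $W_e=\sum_{j=1}^3e_jW_j$. The operators $W_0\pm W_e$ are block-positive, so
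$$
\|W_0\pm W_e\|_*\le t_0\pm e\cdot t.
$$
The triangle inequality gives $\|W_e\|_*\le t_0$. If $e\perp t$, the parallelogram identity gives $\|W_0\|_*^2+\|W_e\|_*^2\le t_0^2$. Summing over an orthonormal frame with two vectors perpendicular to $t$, we obtain
$$
2\|W_0\|_*^2+\|W_1\|_*^2+\|W_2\|_*^2+\|W_3\|_*^2\le3t_0^2 .
$$
Add $\|W_3\|_*^2\le t_0^2$ and divide by four. The result is $\|W\|_*^2\le t_0^2$, as claimed.

Now take $\Phi_z(y)=2^{-n/2}\bigotimes_k(1,\sqrt2y^k_1,\sqrt2y^k_2,y^k_3)$. The Pauli expansion gives the representation with $|\omega|=\|W\|_*$, and
$$
|\Phi_z(y)|^2=\prod_k\Big(1+\frac{(y^k_1)^2+(y^k_2)^2}{2}\Big)\le e^{\Delta(y,z)/2}.
$$
This completes the proof. □

*Proof of Theorem 3.* Fix the sample. Let $Y$ consist of the points $(a_1x_i^1,\dots,a_nx_i^n)$ for all $a$ and $i$, so that $|Y|\le m2^n$. Set $\tau=\gamma/48$ and $B^2=(2/\tau)^{24}$. We describe $f_W$ on $Y$ by a short word, following the perceptron approach to covering numbers [16].

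Choose a maximal family of centers in $\{y\in Y:f_W(y)\ge\tau\}$ with pairwise $\Delta>48\ln(2/\tau)$. By Lemma 3 there are at most $2/\tau$ centers. The *cluster* of a center $z$ consists of the $y\in Y$ with $\Delta(y,z)\le48\ln(2/\tau)$. Outside the clusters, $0\le f_W<\tau$. On the cluster of $z$, Lemma 4 gives $|\Phi_z(y)|\le B$.

For each cluster, start with $u=0$. While some $y$ in the cluster has $|\langle\omega-u,\Phi_z(y)\rangle|>\tau$, add $\pm\tau B^{-2}\Phi_z(y)$ to $u$, using the sign of this inner product. Each update reduces $|\omega-u|^2$ by at least $\tau^2/B^2$, so there are at most $B^2/\tau^2$ updates.

The centers and signed updates form a word of length at most $(2/\tau)^{27}$ over $3|Y|$ symbols. If $W$ and $W'$ have the same word, then $|f_W-f_{W'}|\le2\tau$ on $Y$. It follows that
$$
|\ell_W(x_i)-\ell_{W'}(x_i)|\le2\tau\sum_a\big|p_W(a|x_i)+p_{W'}(a|x_i)-2p_\rho(a|x_i)\big|\le8\tau .
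$$
Choosing one operator for each word that occurs gives
$$
\mathcal R(\{\ell_W:W\in\mathcal W_n\})\le8\tau+2\sqrt{\frac{2(2/\tau)^{27}\ln(4m2^n)}{m}} .
$$
Substitute this into (8). The term $16\tau$ equals $\gamma/3$. Each of the other two error terms is at most $\gamma/3$ when $m\ge C\gamma^{-30}(n+\ln(1/\delta))$ and $C$ is large enough. □

**Remark 3.** The model in the proof of Theorem 1(1) has $\ell_W(x)=2^{-n}T(x)^2$. Its Euclidean loss is therefore exponentially small even when its correlator error is constant. Taking $d=3$ and $m=\lfloor3^n/L\rfloor$ also shows that the exponent 30 in Theorem 3 cannot be replaced by any number below $\log_23$.

## 7. Conclusion

We have determined how far linear consistency constraints can substitute for the density matrix assumption in sample tomography with product bases. Imposing all of them preserves a polynomial guarantee in the Euclidean loss, even without sparsity. For correlators at small fixed error, the number of bases needed to control every exact fit rises from $O(n)$ to $\Theta(3^n/(n\ln n))$. The same lower bound holds for fidelity close to one. With equatorial bases, an exponential lower bound holds even for a pure product state. A polynomial guarantee in these measures must therefore use something beyond the linear identities, such as positive semidefiniteness, a restricted architecture, or a property of the training algorithm.

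Two quantitative questions remain open. Our bounds for fidelity differ by a factor of order $n\ln n$, and we have not determined the best power of $1/\gamma$ in Theorem 3.
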